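\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\ee}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\bJ}{\mathbf J}
\newcommand{\sA}{\mathsf A}
\newcommand{\sD}{\mathsf D}
\newcommand{\sG}{\mathsf G}
\newcommand{\sK}{\mathsf K}
\renewcommand{\Re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{Sharp Mean-Square Estimates for Multilevel MGRIT\\ for Stochastic Evolution Equations with Sectorial Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the multigrid reduction-in-time (MGRIT) V-cycle with F-relaxation, using exponential Euler steps on the finest grid and implicit Euler steps on any number of coarser grids. For linear equations with additive noise whose drift generates an exponentially stable analytic semigroup on a Hilbert space, we bound the mean-square iteration error uniformly in time. No self-adjointness or commutation is assumed. The geometric factor in the bound is given by a polynomial recursion over the levels. We prove that it is optimal for every hierarchy and sector angle, as is the power of the coarsening factors. The factor is below one for narrow sectors and exceeds one for half-angles close to $\pi/2$. For three levels and self-adjoint drift, the constant $0.871$ in a recent theorem of Zhang and Xu is replaced by its best possible value $1/2$. If the temporal order is held fixed, the optimal factor lies in $(0.41,5/12]$. For self-adjoint drift we also characterize the noises that give temporal order $r\in(0,k+1]$ after $k$ iterations. On bounded time intervals, the geometric estimate extends to Lipschitz nonlinear drift and Lipschitz Hilbert--Schmidt multiplicative noise.
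\end{abstract}

\section{Introduction}

Once the spatial work of a large simulation has been distributed, the ordering of the time steps becomes its bottleneck. Parallel-in-time methods replace this ordering by an iteration whose expensive parts run concurrently. For a stochastic parabolic equation, the value of such a method depends on two things: the factor by which an iteration reduces the error, and the way the remaining error depends on the coarse step sizes and on the roughness of the noise.

Parareal~\cite{LMT} is the basic two-level method, and MGRIT~\cite{Falgout} extends it to a hierarchy of grids. The two-level theory is precise. Gander and Vandewalle~\cite{GV} found the factor $0.2984\ldots$ for the heat equation with an exact fine propagator and an implicit Euler coarse propagator, and tight algebraic bounds appear in~\cite{Dobrev,Southworth}. For more levels, Hessenthaler et al.~\cite{Hess} give upper bounds and approximate convergence factors for simultaneously diagonalizable propagators. Three-level and multilevel variants of parareal are studied in~\cite{FGK,RHW}.

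For the stochastic heat equation, Br\'ehier and Wang~\cite{BW} obtained temporal orders for parareal that depend on the iteration count and the noise regularity. The work closest to ours is that of Zhang and Xu~\cite{ZX} on three-level MGRIT with F-relaxation (F-MGRIT). They assume that the drift and the noise covariance are self-adjoint and share an eigenbasis. Their main theorem states that
\begin{equation}\label{eq:ZX}
\max_n\|X_n^{(k)}-X_n^{\rm ref}\|_{L^2(\Omega;H)}
\le Cq_*^kJ_2^{(r-1)_+}\mathcal R_r\,\Delta T_1^r,\qquad 0<r\le k+1,
\end{equation}
with $q_*=2\ee^{-1}+\ee^{-2}\approx0.871$. Here $X^{(k)}$ is the $k$th iterate, $X^{\rm ref}$ is the finest-grid solution, $\Delta T_1$ is the first coarse step, $J_2$ is the second coarsening factor, and $\mathcal R_r$ measures the noise regularity. They do not claim that~\eqref{eq:ZX} is sharp, and they name sectorial generators and multiplicative noise as further problems.

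There are two obstacles to a sharp and general result. Iterating a norm bound for one cycle need not give the true rate, because with three or more levels the error operator is not a convolution. Moreover, a nonnormal generator cannot be treated by summing over modes. We resolve the first difficulty by showing that the generating function of the iterates is the Green function of a sequential scheme with explicit polynomial step factors. Generating functions are an established tool for parareal~\cite{GH,GLRS}; here the expansion variable counts iterations and the identity is exact on all levels. For the second difficulty we prove a pointwise bound on the stochastic error kernel and transfer it to operators by Hilbert's inequality.

We consider
\begin{equation}\label{eq:model}
\mathrm du(t)=-\Lambda u(t)\dd t+\Gamma\dd W(t),\qquad u(0)=0,
\end{equation}
where $\Lambda$ is invertible and sectorial with half-angle $\theta<\pi/2$. The grids are Levels $0,\dots,L$, with coarsening factors $J_1,\dots,J_L\ge2$, and we write $\bJ=(J_2,\dots,J_L)$. Our results are the following.
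\begin{enumerate}
\item We define a number $q_\bJ(\theta)$ by a scalar recursion. For $0\le r\le k+1$, $a=(r-1)_+$ and $0<\varepsilon\le1/4$, Theorem~\ref{thm:main} gives
\[
\sup_n\|X_n^{(k)}-X_n^{\rm ref}\|_{L^2(\Omega;H)}
\le C(1+\varepsilon)^kq_\bJ(\theta)^{k-a}
\Bigl(\frac{J_2\cdots J_L}{2\cos\theta}\Bigr)^a\mathcal R_r\,\Delta T_1^r .
\]
The constant depends only on $\varepsilon$, $\theta$ and the resolvent bound of $\Lambda$.
\item None of $q_\bJ(\theta)$, the constant $1/(2\cos\theta)$ and the exponent of $J_2\cdots J_L$ can be lowered (Theorem~\ref{thm:sharp}). Every hierarchy has $q_\bJ(\theta)<1$ for small $\theta$ and $q_\bJ(\theta)>1$ for $\theta$ near $\pi/2$. Thus no contractive version of~\eqref{eq:ZX} holds for all sectorial generators.
\item For three levels and self-adjoint $\Lambda$, estimate~\eqref{eq:ZX} holds with $q_*=1/2$ and without commutation. This is the least value for which $C$ can be independent of $r$. For fixed $r$ the threshold lies in $(0.41,5/12]$ (Corollary~\ref{cor:three}). For self-adjoint $\Lambda$ and fixed $\bJ$, we also give a necessary and sufficient condition for order $r\in(0,k+1]$ (Corollary~\ref{cor:converse}).
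\item On bounded time intervals, the factor $q_\bJ(\theta)$ also governs equations with Lipschitz nonlinear drift and Lipschitz Hilbert--Schmidt multiplicative noise (Theorem~\ref{thm:nonlinear}).
\end{enumerate}
Optimality of a geometric factor always refers to bounds that, like~\eqref{eq:ZX}, are uniform in the number of time steps. On a fixed finite grid the iteration terminates.

Sections~\ref{sec:setting} and~\ref{sec:method} describe the equation and the method. Section~\ref{sec:scalar} contains the scalar analysis, and Section~\ref{sec:main} the main estimate and its sharpness. Section~\ref{sec:nonlinear} treats multiplicative noise, and Section~\ref{sec:conclusion} concludes.

\section{Problem setting and preliminaries}\label{sec:setting}

Let $H$ and $U$ be real separable Hilbert spaces, complexified when resolvents are used. Let $W$ be a cylindrical Wiener process on $U$ for a filtration $(\mathcal F_t)$; see~\cite{DPZ}. We write $\mathcal L_2=\mathcal L_2(U,H)$ for the Hilbert--Schmidt operators, $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$. Set $\Sigma_\theta=\{\eta\ne0:|\arg\eta|<\theta\}$ for $\theta>0$ and $\Sigma_0=(0,\infty)$. By $\overline\Sigma_\theta$ we mean the closure with the origin removed.

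\begin{assumption}\label{ass:op}
The operator $\Lambda$ is closed and densely defined. For some $\theta\in(0,\pi/2)$ and $M\ge1$, its spectrum lies in $\Sigma_\theta$ and $\|(\eta-\Lambda)^{-1}\|\le M/|\eta|$ for all nonzero $\eta\notin\Sigma_\theta$.
\end{assumption}

This holds for some $\theta$ and $M$ exactly when $-\Lambda$ generates an exponentially stable analytic $C_0$-semigroup.

\begin{assumption}\label{ass:noise}
The operator $\Gamma$ maps $U$ into the completion of $H$ in the norm $\|\Lambda^{-1}\cdot\|$, and $\Lambda^{-1}\Gamma\in\mathcal L_2$.
\end{assumption}

For $r\ge0$, define
\[
\mathcal R_r^2:=2\int_0^\infty\|\Lambda^r\ee^{-s\Lambda}\Gamma\|_{\mathcal L_2}^2\dd s\in[0,\infty].
\]
Finiteness of $\mathcal R_r$ means that the stationary solution belongs to $L^2(\Omega;D(\Lambda^r))$. If $\Lambda$ is self-adjoint, let $\nu$ be the measure with $\nu(E)=\|\mathbf 1_E(\Lambda)\Gamma\|_{\mathcal L_2}^2$ for bounded Borel sets $E$. Then $\mathcal R_r^2=\int\eta^{2r-1}\dd\nu$. In~\cite{ZX}, $\nu$ has mass $\gamma_p$ at the eigenvalue $\eta_p$, so $\mathcal R_r$ is exactly the quantity in~\eqref{eq:ZX}.

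Call $\varphi(\eta)$ \emph{admissible} if it is a real polynomial without constant term in finitely many of the functions $\ee^{-\tau\eta}$ and $(1+\tau\eta)^{-1}$, $\tau>0$. Then $\varphi(\eta)=O(|\eta|^{-1})$ on $\overline\Sigma_\theta$ and $\varphi(\Lambda)\Gamma\in\mathcal L_2$. If $r\ge0$ and $\eta^{-r}\varphi(\eta)$ is bounded on $\overline\Sigma_\theta$, the Dunford calculus~\cite{Haase} gives
\begin{equation}\label{eq:dunford}
\Lambda^{-r}\varphi(\Lambda)=\frac1{2\pi\mathrm i}\int_{\partial\Sigma_\theta}\eta^{-r}\varphi(\eta)(\eta-\Lambda)^{-1}\dd\eta .
\end{equation}
The contour may pass through the origin because $\Lambda$ is invertible. The next lemma replaces summation over modes. It does not require a bounded $H^\infty$-calculus.

\begin{lemma}\label{lem:transfer}
Let Assumptions~\ref{ass:op} and~\ref{ass:noise} hold. Let $s\mapsto\varphi(s,\cdot)$ be a step function on $(0,t)$ with admissible values, and suppose that $|\varphi(s,\eta)|\le\kappa|\eta|^r(1+s|\eta|)^{-1}$ on $\overline\Sigma_\theta$. Then
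\[
\Bigl(\int_0^t\|\varphi(s,\Lambda)\Gamma\|_{\mathcal L_2}^2\dd s\Bigr)^{1/2}\le6M\kappa\,\mathcal R_r .
\]
\end{lemma}

\begin{proof}
For $\tau>0$, put $Y=\Lambda^r\ee^{-\tau\Lambda}\Gamma\in\mathcal L_2$ and $w(x)=\|(\mathrm ix-\Lambda)^{-1}Y\|_{\mathcal L_2}$. Plancherel's theorem gives
\[
\int_0^\infty w(x)^2\dd x\le2\pi\int_0^\infty\|\ee^{-s\Lambda}Y\|_{\mathcal L_2}^2\dd s\le\pi\mathcal R_r^2 .
\]
For $\eta=x\ee^{\pm\mathrm i\theta}$, the resolvent identity yields $\|(\eta-\Lambda)^{-1}Y\|_{\mathcal L_2}\le(1+2M)w(x)$. By~\eqref{eq:dunford},
\begin{equation}\label{eq:hilbert}
\|\ee^{-\tau\Lambda}\varphi(s,\Lambda)\Gamma\|_{\mathcal L_2}\le\frac{3M\kappa}\pi\int_0^\infty\frac{w(x)}{1+sx}\dd x .
\end{equation}
The unitary map $w(x)\mapsto x^{-1}w(1/x)$ of $L^2(0,\infty)$ turns this kernel into $(s+x)^{-1}$, whose operator norm is $\pi$ by Hilbert's inequality~\cite{HLP}. The right side therefore has $L^2$-norm at most $3\sqrt\pi M\kappa\mathcal R_r$. Now let $\tau\to0$.
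\end{proof}

\section{Multilevel temporal discretization and F-MGRIT iteration}\label{sec:method}

Fix $L\ge1$, integers $J_1,\dots,J_L\ge2$ and a step $\Delta T_0>0$. For $1\le\ell\le L$, set $\Delta T_\ell=J_\ell\Delta T_{\ell-1}$ and $m_\ell=\Delta T_\ell/\Delta T_1$. Thus $m_1=1$ and $m_L=J_2\cdots J_L$. Let $t_n=n\Delta T_1$, and for $n\ge1$ let $\ell(n)$ be the largest $\ell\le L$ such that $m_\ell$ divides $n$. A \emph{Level-$\ell$ interval} has the form $[i\Delta T_\ell,(i+1)\Delta T_\ell]$ with $i\in\N_0$. The method is causal, so we work on $[0,\infty)$; all upper bounds restrict to finite horizons.

Let $S_0=\ee^{-\Delta T_0\Lambda}$ and $S_\ell=(1+\Delta T_\ell\Lambda)^{-1}$ for $\ell\ge1$. On a Level-$\ell$ interval $I$ with Wiener increment $\Delta_IW$, the one-step propagator is
\begin{equation}\label{eq:Phi}
\Phi_I(Y)=S_\ell(Y+\Gamma\Delta_IW).
\end{equation}
The reference value $X_n^{\rm ref}$ is the sequential Level-0 solution at $t_n$. The initial iterate $X^{(0)}$ is the sequential Level-1 solution. Both start from zero.

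Given $X^{(k)}$, the full approximation scheme (FAS) defines corrected propagators level by level. On Level 0, let $\Psi_I=\Phi_I$. Let $I$ have level $\ell\ge1$ and left endpoint $t_j$, and let $F_I$ be the composition, in temporal order, of the maps $\Psi$ on its $J_\ell$ subintervals of Level $\ell-1$. Set
\[
\Psi_I(Y)=\Phi_I(Y)+F_I(X_j^{(k)})-\Phi_I(X_j^{(k)}).
\]
A sequential solve on Level $L$, followed by F-relaxation on Levels $L-1,\dots,1$, gives
\begin{equation}\label{eq:cycle}
X_0^{(k+1)}=0,\qquad X_n^{(k+1)}=\Psi_{[t_{n-m_\ell},t_n]}\bigl(X_{n-m_\ell}^{(k+1)}\bigr),\quad\ell=\ell(n).
\end{equation}
This is parareal for $L=1$ and the method of~\cite{ZX} for $L=2$. We write
\[
e_n^{(k)}=X_n^{(k)}-X_n^{\rm ref},\qquad E_k=\sup_{n\ge0}\|e_n^{(k)}\|_{L^2(\Omega;H)} .
\]
The whole cycle can be written as one recursion. This fact does not use the special form~\eqref{eq:Phi}.

\begin{lemma}\label{lem:split}
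Let $n\ge1$ and $I_\ell=[t_{n-m_\ell},t_n]$ for $1\le\ell\le\ell(n)$. Then
\begin{equation}\label{eq:split}
X_n^{(k+1)}=F_{I_1}\bigl(X_{n-1}^{(k+1)}\bigr)+\sum_{\ell=1}^{\ell(n)}
\Bigl[(\Phi_{I_\ell}-F_{I_\ell})\bigl(X_{n-m_\ell}^{(k+1)}\bigr)-(\Phi_{I_\ell}-F_{I_\ell})\bigl(X_{n-m_\ell}^{(k)}\bigr)\Bigr].
\end{equation}
For the propagators~\eqref{eq:Phi}, it follows that
\begin{equation}\label{eq:error}
e_n^{(k+1)}=S_0^{J_1}e_{n-1}^{(k+1)}+\sum_{\ell=1}^{\ell(n)}(S_\ell-S_{\ell-1}^{J_\ell})\bigl(e_{n-m_\ell}^{(k+1)}-e_{n-m_\ell}^{(k)}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Put $Y_\ell=\Psi_{I_\ell}(X_{n-m_\ell}^{(k+1)})$ and $Y_0=F_{I_1}(X_{n-1}^{(k+1)})$. For $\ell\ge2$, every Level-$(\ell-1)$ point $t_j$ in the interior of $I_\ell$ has $\ell(j)=\ell-1$. Hence~\eqref{eq:cycle} gives $F_{I_\ell}(X_{n-m_\ell}^{(k+1)})=Y_{\ell-1}$. The $\ell$th summand in~\eqref{eq:split} is therefore $Y_\ell-Y_{\ell-1}$, and the sum telescopes to give~\eqref{eq:split}. For~\eqref{eq:error}, subtract $X_n^{\rm ref}=F_{I_1}(X_{n-1}^{\rm ref})$ and use that $\Phi_{I_\ell}$ and $F_{I_\ell}$ are affine with linear parts $S_\ell$ and $S_{\ell-1}^{J_\ell}$.
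\end{proof}

\section{Scalar error analysis and the convergence factor}\label{sec:scalar}

In this section $\Lambda$ is replaced by a complex number $\eta$ with $\Re\eta>0$. We compute the generating function of the iteration, read off the convergence factor, and then bound the error kernel from above and below.

\subsection{Scalar representation and interlevel estimates}

Set $z_\ell=\eta\Delta T_\ell$, $b_0=\ee^{-z_0}$ and $f=\ee^{-z_1}$. For $1\le\ell\le L$, let
\[
b_\ell=(1+z_\ell)^{-1},\qquad\delta_\ell=b_\ell-b_{\ell-1}^{J_\ell}.
\]

\begin{lemma}\label{lem:delta}
If $\eta>0$, then $0<\delta_\ell\le b_\ell\,(1\wedge z_\ell^2/2)$, and $\delta_\ell\ge z_\ell^2/(8\ee)$ when $z_\ell\le1$. If $\Re\eta\ge\xi>0$, then
\begin{equation}\label{eq:compare}
|b_\ell(\eta)|\le b_\ell(\xi),\qquad|\delta_\ell(\eta)|\le(|\eta|/\xi)^2\delta_\ell(\xi).
\end{equation}
In particular, $|\delta_\ell|\le C_\theta(|z_\ell|^2\wedge|z_\ell|^{-1})$ on $\overline\Sigma_\theta$.
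\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:delta}
\delta_1=z_1^2b_1\int_0^1s\ee^{-sz_1}\dd s,\qquad
\delta_\ell=z_{\ell-1}^2b_\ell\sum_{i=2}^{J_\ell}(i-1)b_{\ell-1}^i\quad(\ell\ge2).
\end{equation}
The second formula follows by summing $(1+(i-1)z)b^{i-1}-(1+iz)b^i=(i-1)z^2b^i$, where $b=(1+z)^{-1}$. These formulas give~\eqref{eq:compare}. For real $\eta$, use in addition that $\ee^{-z_\ell}\le b_{\ell-1}^i\le1$ for $i\le J_\ell$.
\end{proof}

We use lower triangular matrices indexed by $\N_0$. Absolute values and inequalities are entrywise, and $\|\cdot\|_\infty$ is the supremum of the absolute row sums. Let $(\Pi_\ell v)_n=v_{n-m_\ell}$ if $n$ is a positive multiple of $m_\ell$, and $(\Pi_\ell v)_n=0$ otherwise. For $\mu\in\C$, define
\[
\sA=1-f\Pi_1,\qquad\sD=\sum_{\ell=1}^L\delta_\ell\Pi_\ell,\qquad
\sG_\mu=\bigl(\sA-(1+\mu)\sD\bigr)^{-1},\qquad\sK=\sG_0\sD .
\]
Each entry is a polynomial in $\mu$ and the $b_\ell$, so $\Lambda$ may be substituted for $\eta$. Equation~\eqref{eq:error} says that $e^{(k+1)}=-\sK(\Lambda)e^{(k)}$. Consequently,
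\begin{equation}\label{eq:ito}
e_n^{(k)}=\int_0^{t_n}\varphi_n^{(k)}(s,\Lambda)\Gamma\dd W(s),\qquad\varphi^{(k)}=(-\sK)^k\varphi^{(0)},
\end{equation}
with the following admissible initial kernel. Let $j\ge1$, $1\le\sigma\le J_1$ and $(\sigma-1)\Delta T_0<t_j-s\le\sigma\Delta T_0$. Then $\varphi_n^{(0)}(s,\eta)=b_1^{n-j+1}-f^{n-j}b_0^\sigma$ for $n\ge j$, and $\varphi_n^{(0)}(s,\eta)=0$ for $n<j$. Computing $\sA\varphi^{(0)}$, we obtain for such $s$
\begin{equation}\label{eq:kernel}
(-1)^k\varphi_n^{(k)}(s,\eta)=(\sK^k\sA^{-1})(n,j)\,(b_1-b_0^\sigma)+\sum_{i=j+1}^n(\sK^k\sA^{-1})(n,i)\,\delta_1b_1^{i-j}.
\end{equation}

\subsection{The generating function and the convergence factor}

Define polynomials in $\mu$ by
\begin{equation}\label{eq:psi}
\psi_0=b_0,\qquad\psi_\ell(\mu)=\psi_{\ell-1}(\mu)^{J_\ell}+(1+\mu)\delta_\ell\quad(1\le\ell\le L).
\end{equation}
They satisfy $\psi_\ell(0)=b_\ell$ and $\psi_\ell(-1)=\ee^{-z_\ell}$. Since $\psi_L$ depends only on $\bJ$ and $z_1$, we may set
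\begin{equation}\label{eq:rho}
\varrho_\bJ(z_1)=\inf\{q>0:|\psi_L(\mu)|\le1\text{ whenever }|\mu|\le1/q\},\qquad
q_\bJ(\theta)=\sup_{z\in\Sigma_\theta}\varrho_\bJ(z).
\end{equation}
By continuity of $\psi_L$, the bound $\varrho_\bJ\le q_\bJ(\theta)$ extends to $\overline\Sigma_\theta$. For $L=1$, formula~\eqref{eq:rho} gives the factor $|b_1-f|/(1-|b_1|)$ of~\cite{GV}.

For $j\le n$, let $\mathcal M(j,n)$ consist of the inclusion-maximal intervals of Levels $1,\dots,L$ contained in $[t_j,t_n]$. They partition $[t_j,t_n]$. Write $\ell(I)$ for the level of $I$.

\begin{lemma}\label{lem:green}
For all $\mu\in\C$ and $j\le n$,
\begin{equation}\label{eq:product}
\sG_\mu(n,j)=\prod_{I\in\mathcal M(j,n)}\psi_{\ell(I)}(\mu),
\end{equation}
and
\begin{equation}\label{eq:generating}
\sum_{k\ge1}\mu^{k-1}\sK^k=\sG_\mu\sD,\qquad
(1+\mu)\sum_{k\ge0}\mu^k\sK^k\sA^{-1}=\sA^{-1}+\mu\sG_\mu .
\end{equation}
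Moreover, if $q>0$ and $\sup_{n\ge j\ge1}|(\sK^k\sA^{-1})(n,j)|=O(q^k)$, then $\varrho_\bJ(z_1)\le q$.
\end{lemma}

\begin{proof}
All series below are finite in each entry. The Neumann series writes $\sG_\mu(n,j)$ as a sum over partitions of $[t_j,t_n]$ into grid intervals. The weight of a partition is a product, with a factor $f+(1+\mu)\delta_1=\psi_1$ for each Level-1 interval and $(1+\mu)\delta_\ell$ for each interval of level $\ell\ge2$. Every partition refines $\mathcal M(j,n)$, so the sum factors over this family. A partition of a single interval of level $\ell\ge2$ is either trivial or refines its $J_\ell$ subintervals. Its total weight thus obeys~\eqref{eq:psi}, which proves~\eqref{eq:product}.

From $\sG_\mu^{-1}=\sG_0^{-1}(1-\mu\sK)$ we get the first identity in~\eqref{eq:generating}. The second follows from it and from $(1+\mu)\sG_\mu\sD\sA^{-1}=\sG_\mu-\sA^{-1}$.

Under the last hypothesis, take $j=m_L$ and $n=(p+1)m_L$ in the second identity. Then $\ee^{-pz_L}+\mu\psi_L(\mu)^p$ is bounded in $p$ for each $|\mu|<1/q$. Hence $|\psi_L|\le1$ on that disk and on its closure.
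\end{proof}

For real $\eta$, put $P_0=1$ and $P_\ell=P_{\ell-1}\bigl(1+\delta_\ell/(1-b_\ell)\bigr)$. The number $P_2-1$ is the one-iteration bound used in~\cite{ZX}.

\begin{lemma}\label{lem:real}
If $\eta>0$, then $\sK\ge0$ and
\[
\varrho_\bJ(z_1)\le\|\sK\|_\infty\le P_L-1\le\min\Bigl\{\frac{z_L}{2+z_L},\ 2\sum_{\ell=1}^L(z_\ell\wedge z_\ell^{-1})\Bigr\}.
\]
\end{lemma}

\begin{proof}
Positivity follows from~\eqref{eq:product} and $\delta_\ell>0$. Since the entries of $\sA^{-1}$ lie in $[0,1]$, the first inequality follows from Lemma~\ref{lem:green}. Put
\[
\pi_\ell=P_\ell(1-b_\ell)=(1-f)\prod_{i=2}^\ell\ \sum_{s=0}^{J_i-1}b_{i-1}^s ,
\qquad w=(1+\sK)\mathbf 1=\sG_0\sA\mathbf 1,
\]
where $\mathbf 1$ is the vector of ones. Let $n\ge1$ and $\ell=\ell(n)$. By~\eqref{eq:product}, $\sG_0(n,j)=b_\ell\sG_0(n-m_\ell,j)$ for $j\le n-m_\ell$. If instead $n-j=\sum_{1\le i<\ell}s_im_i$ with $0\le s_i<J_{i+1}$, then $\sG_0(n,j)=\prod_ib_i^{s_i}$. Hence $w_n=b_\ell w_{n-m_\ell}+\pi_\ell$. Since $w_0=1$ and $P_\ell\le P_L$, induction gives $w_n\le P_L$. This is the second inequality.

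Next, $\pi_1\le2z_1/(2+z_1)$ because $\tanh x\le x$ for $x\ge0$. Also,
\[
\sum_{s=0}^{J-1}(1+z)^{-s}\le\frac{J(2+z)}{2+Jz}\qquad(J\ge1,\ z>0).
\]
Indeed, equality holds for $J=1$, and the induction step reduces to $(2+z)(2+(J+1)z)\le2(1+z)(2+Jz)$. Thus $\pi_\ell\le2z_\ell/(2+z_\ell)$ for all $\ell$, which means $P_\ell-1\le z_\ell/(2+z_\ell)$. Finally, $P_{\ell-1}\le2$ and Lemma~\ref{lem:delta} give $P_\ell-P_{\ell-1}\le2(z_\ell\wedge z_\ell^{-1})$.
\end{proof}

\begin{lemma}\label{lem:factor}
For $z_1>0$, the number $1/\varrho_\bJ(z_1)$ is the unique positive root of $\psi_L(\mu)=1$. For every $\bJ$ and $0<\theta<\pi/2$,
\begin{equation}\label{eq:factor}
\frac14<q_\bJ(0)<1,\qquad q_\bJ(0)\le q_\bJ(\theta)\le\frac{q_\bJ(0)}{\cos^2\theta},\qquad
\varrho_\bJ(z_1)\le\frac{|z_L|}{2\cos\theta}\quad\text{on }\overline\Sigma_\theta .
\end{equation}
For every $\bJ$, one has $q_\bJ(\theta)>1$ when $\theta$ is sufficiently close to $\pi/2$.
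\end{lemma}

\begin{proof}
The polynomials $\chi_\ell=\psi_\ell-b_\ell$ satisfy $\chi_0=0$ and
\[
\chi_\ell=(b_{\ell-1}+\chi_{\ell-1})^{J_\ell}-b_{\ell-1}^{J_\ell}+\mu\delta_\ell .
\]
For real $\eta$, the polynomial $\psi_L$ is therefore nonconstant with nonnegative coefficients, and $\psi_L(0)<1$. This proves the first assertion. For complex $\eta$ and $\xi=\Re\eta$, the binomial theorem and~\eqref{eq:compare} give by induction $|\chi_\ell(\mu;\eta)|\le\chi_\ell(|\mu||\eta|^2/\xi^2;\xi)$. Hence
\[
\varrho_\bJ(z)\le(|z|/\Re z)^2\varrho_\bJ(\Re z).
\]
Together with Lemma~\ref{lem:real}, this proves the last two statements in~\eqref{eq:factor}. That lemma also gives $\varrho_\bJ(z)\le1/2$ for $z\ge8$ and $\varrho_\bJ(z)\le8m_L/(2+8m_L)$ for $0<z\le8$, so $q_\bJ(0)<1$. Since $\psi_L\ge\psi_1^{m_L}$ for $\eta,\mu>0$, we have $\varrho_\bJ(1)\ge1-2/\ee>1/4$.

For the final assertion, note that~\eqref{eq:psi} also makes sense for imaginary $\eta$. Let $w_\ell=\ee^{z_\ell}\psi_\ell'(-1)$ and $\beta(z)=\ee^z/(1+z)=1+z^2/2-z^3/3+O(|z|^4)$. Then $w_1=\beta(z_1)-1$, and $w_\ell=J_\ell w_{\ell-1}+\beta(z_\ell)-\beta(z_{\ell-1})^{J_\ell}$ for $\ell\ge2$. By induction,
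\[
w_L=z_L^2/2-z_L^3/3+O(|z_L|^4).
\]
For small imaginary $z_L\ne0$, the number $w_L$ is thus not real, and $|\psi_L(-1)|=1$. Choose $\zeta$ with $\Re\zeta>0$ and $\Re(w_L\zeta)>0$. For small $t>0$, the point $\mu=-1+t\zeta$ satisfies $|\mu|<1$ and $|\psi_L(\mu)|>1$. The latter inequality persists when $z_1$ moves slightly into the right half-plane. There $\varrho_\bJ(z_1)\ge1/|\mu|>1$.
\end{proof}

\subsection{Uniform kernel estimates}

Definition~\eqref{eq:rho} controls only the coarsest polynomial. The next lemma shows that, on a slightly smaller disk, this forces decay of the entire Green function, with constants independent of the hierarchy.

\begin{lemma}\label{lem:decay}
Let $0<\theta<\pi/2$ and $0<\varepsilon\le1/4$. There are $C>0$ and $c\in(0,\cos\theta]$, depending only on $\theta$ and $\varepsilon$, with the following property. If $\eta\in\overline\Sigma_\theta$ and
\begin{equation}\label{eq:qhat}
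\hat q\ge\max\{\varrho_\bJ(z_1),\ \varepsilon(1\wedge|z_L|)\},
\end{equation}
then, for $|\mu|\le1/((1+\varepsilon)\hat q)$ and $j\le n$,
\[
|\sG_\mu(n,j;\eta)|\le C\,\sG_0(n,j;c|\eta|)\le\frac C{1+c|\eta|(t_n-t_j)} .
\]
\end{lemma}

\begin{proof}
Write $y_\ell=|z_\ell|$ and $a_\ell=(1+1/\hat q)|\delta_\ell|$. By Lemma~\ref{lem:delta} and~\eqref{eq:qhat}, $a_\ell/y_\ell\le C(y_\ell\wedge y_\ell^{-2})/(1\wedge y_L)$. Since $y_{\ell+1}\ge2y_\ell$, there is $C_1=C_1(\theta,\varepsilon)$ such that
\begin{equation}\label{eq:lacunary}
\sum_{i=1}^L\frac{a_i}{y_i}\le C_1,\qquad\sum_{i=\ell}^L\frac{a_i}{y_i}\le\frac{C_1}{y_\ell^2}\quad\text{if }y_\ell\ge1 .
\end{equation}

\emph{Step 1: bounds on the large disk.}
Let $N_\ell=\max\{1,\max_{|\mu|\le1/\hat q}|\psi_\ell(\mu)|\}$. Then $N_L=1$, and~\eqref{eq:psi} gives $N_{\ell-1}^{J_\ell}\le N_\ell+a_\ell\le N_\ell\ee^{a_\ell}$. Hence $\log N_\ell\le y_\ell\sum_{i>\ell}a_i/y_i$. By~\eqref{eq:lacunary},
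\begin{equation}\label{eq:N}
\log N_\ell\le C_1y_\ell,\qquad\log N_\ell\le\frac{C_1(1\wedge y_\ell)}{y_{\ell+1}}\quad\text{if }\ell<L\text{ and }y_{\ell+1}\ge1 .
\end{equation}

\emph{Step 2: strict bounds on the small disk.}
From now on $|\mu|\le1/((1+\varepsilon)\hat q)$. Apply Harnack's inequality to the nonnegative harmonic functions $N_\ell-\Re(\ee^{\mathrm i\phi}\psi_\ell)$, $\phi\in\R$. For $\ell\ge1$ we have $1-|b_\ell|\ge\frac12(1\wedge y_\ell)\cos\theta$, and so
\[
|\psi_\ell(\mu)|\le N_\ell-\frac\varepsilon{2+\varepsilon}(N_\ell-|b_\ell|)\le N_\ell-2c_1(1\wedge y_\ell),\qquad c_1=\frac{\varepsilon\cos\theta}{4(2+\varepsilon)} .
\]
Choose $Z\ge1$ with $\ee^{C_1/Z}\le1+c_1$. Let $\ell_0$ be the least $\ell\ge1$ such that $\ell=L$ or $y_{\ell+1}\ge Z$. For $\ell\ge\ell_0$, \eqref{eq:N} and convexity give $N_\ell\le1+c_1(1\wedge y_\ell)$. Therefore
\begin{equation}\label{eq:strict}
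|\psi_\ell(\mu)|\le1-c_1(1\wedge y_\ell)\qquad(\ell\ge\ell_0).
\end{equation}

\emph{Step 3: decay for large $y_\ell$.}
The function $\omega(v)=v^3(1+v)^{-1}(2+v)^{-2}$ is increasing. Put $c=\min\{c_1/Z,\ \omega(c_1)/C_1\}$. We show by induction that
\begin{equation}\label{eq:resolventtype}
|\psi_\ell(\mu)|\le(1+cy_\ell)^{-1}\qquad(\ell=0\text{ or }\ell\ge\ell_0).
\end{equation}
This is clear for $\ell=0$. Let $\ell\ge\ell_0$ and $v=cy_\ell$. If $v\le c_1$, then $v\le c_1(1\wedge y_\ell)$ and~\eqref{eq:strict} suffices. If $v>c_1$, then $y_\ell>Z$, so $\ell=1$ or $\ell-1\ge\ell_0$. The induction hypothesis and~\eqref{eq:lacunary} then give
\[
|\psi_\ell(\mu)|\le\Bigl(1+\frac v{J_\ell}\Bigr)^{-J_\ell}+\frac{C_1c}v\le\Bigl(1+\frac v2\Bigr)^{-2}+\frac{\omega(v)}v=\frac1{1+v}.
\]

\emph{Step 4: the product.}
The members of $\mathcal M(j,n)$ of level below $\ell_0$ have total length at most $2\Delta T_{\ell_0}$. If any exist, then $\ell_0\ge2$ and $y_{\ell_0}<Z$. For them, \eqref{eq:N} gives $|\psi_\ell|\le\ee^{(C_1+1)y_\ell}(1+cy_\ell)^{-1}$. Using~\eqref{eq:resolventtype} for the other members, we conclude from~\eqref{eq:product} that
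\[
|\sG_\mu(n,j;\eta)|\le\ee^{2(C_1+1)Z}\prod_{I\in\mathcal M(j,n)}(1+c|\eta||I|)^{-1}.
\]
The product equals $\sG_0(n,j;c|\eta|)$ and is at most $(1+c|\eta|(t_n-t_j))^{-1}$.
\end{proof}

Let $V_n^{(k)}(\eta)$ denote the norm of $\varphi_n^{(k)}(\cdot,\eta)$ in $L^2(0,t_n)$.

\begin{lemma}\label{lem:upper}
Under the hypotheses of Lemma~\ref{lem:decay}, for $k\ge0$ and $0\le s<t_n$,
\begin{equation}\label{eq:upper}
|\varphi_n^{(k)}(s,\eta)|\le C\,\frac{((1+\varepsilon)\hat q)^k(1\wedge|z_1|)}{1+|\eta|(t_n-s)},\qquad
V_n^{(k)}(\eta)\le C\,\frac{((1+\varepsilon)\hat q)^k(1\wedge|z_1|)}{|\eta|^{1/2}},
\end{equation}
where $C$ depends only on $\theta$ and $\varepsilon$.
\end{lemma}

\begin{proof}
The ratio of the radii $1/((1+\varepsilon/2)\hat q)$ and $1/((1+\varepsilon)\hat q)$ exceeds one and depends only on $\varepsilon$. So one of them, say $R$, satisfies $1+R\le C|1-R|$. Apply Cauchy's estimate on $|\mu|=R$ to the polynomial $(\sA^{-1}+\mu\sG_\mu)(n,i)/(1+\mu)$ from~\eqref{eq:generating}. By Lemma~\ref{lem:decay} with $\varepsilon/2$, and since $\sA^{-1}(n,i)=f^{n-i}$,
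\[
|(\sK^k\sA^{-1})(n,i)|\le\frac{C((1+\varepsilon)\hat q)^k}{1+|\eta|(t_n-t_i)}
\le C((1+\varepsilon)\hat q)^k\,\frac{1+|\eta|(t_i-s)}{1+|\eta|(t_n-s)}\qquad(s\le t_i\le t_n).
\]
In view of~\eqref{eq:kernel}, it remains to show that
\[
|b_1-b_0^\sigma|(1+\sigma|z_0|)+|\delta_1|\sum_{p\ge1}|b_1|^p\bigl(1+(p+1)|z_1|\bigr)\le C(1\wedge|z_1|).
\]
The first term is bounded because $|b_1|(1+|z_1|)\le C$ and $|b_0^\sigma|\le\ee^{-\sigma|z_0|\cos\theta}$. For $|z_1|\le1$ it is at most $4|z_1|$. Since $|b_1|\le(1+|z_1|\cos\theta)^{-1}$, the second term is at most $C|\delta_1|(1+|z_1|^{-1})$, and Lemma~\ref{lem:delta} applies. Integration in $s$ gives the bound for $V_n^{(k)}$.
\end{proof}

For lower bounds we use the part of the fine noise that the Level-1 increments do not see.

\begin{lemma}\label{lem:lower}
For $\Re\eta>0$,
\begin{equation}\label{eq:root}
\limsup_{k\to\infty}\bigl(\sup_nV_n^{(k)}(\eta)\bigr)^{1/k}=\varrho_\bJ(z_1).
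\end{equation}
There is also an absolute constant $c>0$ with the following property. If $\eta>0$, $1\le\ell\le L$, $z_\ell\le1$, $m_L$ divides $n$, and $\eta t_n\ge3k+4$, then
\begin{equation}\label{eq:lower}
V_n^{(k)}(\eta)\ge c^{k+1}\eta^{-1/2}z_1z_\ell^k .
\end{equation}
\end{lemma}

\begin{proof}
On $(t_{j-1},t_j)$, expression~\eqref{eq:kernel} depends on $s$ only through $b_0^\sigma$. Let $v$ be the variance of $b_0^\sigma$ for $\sigma$ uniform on $\{1,\dots,J_1\}$. It is positive because $J_1\ge2$ and $0<|b_0|<1$. A second moment is at least the variance, so
\begin{equation}\label{eq:variance}
V_n^{(k)}(\eta)^2\ge\Delta T_1\,v\sum_{j=1}^n|(\sK^k\sA^{-1})(n,j)|^2 .
\end{equation}
The last assertion of Lemma~\ref{lem:green} now gives ``$\ge$'' in~\eqref{eq:root}. For ``$\le$'', use~\eqref{eq:upper} with $\hat q=\max\{\varrho_\bJ(z_1),\varepsilon\}$ and let $\varepsilon\to0$.

In the setting of~\eqref{eq:lower}, we have $|b_0^\sigma-b_0^{\sigma'}|\ge\ee^{-1}z_0|\sigma-\sigma'|$. Thus $v\ge\ee^{-2}z_0^2(J_1^2-1)/12\ge z_1^2/(16\ee^2)$. By positivity, $\sK\ge\delta_\ell\sA^{-1}\Pi_\ell$. The interval $[t_j,t_n]$ contains $i=\lfloor(n-j)/m_\ell\rfloor$ intervals of Level $\ell$. Choosing the $k$ of them on which $\Pi_\ell$ acts gives
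\[
(\sK^k\sA^{-1})(n,j)\ge\delta_\ell^k\binom ikf^{n-j}.
\]
Retain only the $i$ with $k+1\le iz_\ell\le3(k+1)$. There are at least $1/z_\ell$ of them. Each occurs for $m_\ell$ indices $j\ge1$, since $(i+1)z_\ell\le3k+4\le\eta t_n$. For these indices, $\binom ik\ge z_\ell^{-k}$ and $f^{n-j}\ge\ee^{-3k-4}$. By Lemma~\ref{lem:delta}, the sum in~\eqref{eq:variance} is at least $z_1^{-1}(z_\ell/(8\ee))^{2k}\ee^{-6k-8}$. This proves~\eqref{eq:lower}.
\end{proof}

\section{Sharp temporal error estimates}\label{sec:main}

\subsection{The main estimate and its optimality}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:op} and~\ref{ass:noise} hold, and let $0<\varepsilon\le1/4$. There is a constant $C$, depending only on $\theta$ and $\varepsilon$, such that for every hierarchy of Section~\ref{sec:method}, every $k\in\N_0$ and every $r\in[0,k+1]$ with $\mathcal R_r<\infty$,
\begin{equation}\label{eq:main}
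E_k\le CM(1+\varepsilon)^k\,q_\bJ(\theta)^{k-a}\Bigl(\frac{m_L}{2\cos\theta}\Bigr)^a\mathcal R_r\,\Delta T_1^r,\qquad a=(r-1)_+ .
\end{equation}
\end{theorem}

\begin{proof}
For $\eta\in\overline\Sigma_\theta$, let $\hat q=\min\{q_\bJ(\theta),\,|z_L|/(2\cos\theta)\}$. By~\eqref{eq:factor}, condition~\eqref{eq:qhat} holds. Since $0\le a\le k$ and $0\le r-a\le1$,
\[
\hat q^{\,k}(1\wedge|z_1|)\le q_\bJ(\theta)^{k-a}\Bigl(\frac{m_L|z_1|}{2\cos\theta}\Bigr)^a|z_1|^{r-a}.
\]
By Lemma~\ref{lem:upper}, the function $\varphi_n^{(k)}(t_n-s,\eta)$ satisfies the hypothesis of Lemma~\ref{lem:transfer} with
\[
\kappa=C(1+\varepsilon)^kq_\bJ(\theta)^{k-a}\Bigl(\frac{m_L}{2\cos\theta}\Bigr)^a\Delta T_1^r .
\]
It\^o's isometry in~\eqref{eq:ito} completes the proof.
\end{proof}

By the \emph{test equation} with parameter $\eta\in\Sigma_\theta$ we mean~\eqref{eq:model} on $H=U=\C\cong\R^2$, with $\Gamma$ the identity and $\Lambda$ multiplication by $\eta$. It satisfies both assumptions, and
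\[
E_k=\sqrt2\,\sup_nV_n^{(k)}(\eta),\qquad\mathcal R_r^2=2|\eta|^{2r}/\Re\eta .
\]

\begin{theorem}\label{thm:sharp}
Fix a hierarchy and $\theta\in(0,\pi/2)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The test equation satisfies $\limsup_kE_k^{1/k}=\varrho_\bJ(\eta\Delta T_1)$. Hence Theorem~\ref{thm:main} fails if $q_\bJ(\theta)$ is replaced by a smaller number, even for a single fixed $r$.
\item Theorem~\ref{thm:main} fails if $1/(2\cos\theta)$ is replaced by a smaller number.
\item For each $k\in\N_0$ and $r\in[0,k+1]$, some test equation with $\eta>0$ satisfies
\[
E_k\ge c^{k+1}m_L^{(r-1)_+}\mathcal R_r\,\Delta T_1^r ,
\]
where $c>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from~\eqref{eq:root} and the definition of $q_\bJ(\theta)$.

For (ii), fix $\phi\in[0,\theta)$ and $x>2\cos\phi$. Let $\eta\to0$ with $\arg\eta=\phi$, and take $\mu=x|z_L|/z_L^2$. By~\eqref{eq:delta}, \eqref{eq:psi} and induction,
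\[
\psi_\ell(\mu)=1-z_\ell+\tfrac12\mu z_\ell^2+O(|z_1|^2)\qquad(1\le\ell\le L).
\]
Thus $\Re\psi_L(\mu)=1+(x/2-\cos\phi)|z_L|+O(|z_1|^2)>1$ for small $|\eta|$, and so $\varrho_\bJ(z_1)\ge|z_L|/x$. Suppose that~\eqref{eq:main} holds with $\lambda$ in place of $1/(2\cos\theta)$. Taking $r=k+1$ gives $\limsup_kE_k^{1/k}\le(1+\varepsilon)\lambda|z_L|$. By (i), $(1+\varepsilon)\lambda\ge1/x$. Now let $\varepsilon\to0$, $x\to2\cos\phi$ and $\phi\to\theta$.

For (iii), apply~\eqref{eq:lower} with $\eta=1/\Delta T_\ell$, where $\ell=1$ if $r\le1$ and $\ell=L$ if $r>1$.
\end{proof}

The factor $q_\bJ(\theta)$ exceeds one for wide sectors. This restriction disappears on fine grids when the non-self-adjoint part is of lower order. The next result covers every bounded perturbation, as well as advection--diffusion operators, subject to Assumption~\ref{ass:op}.

\begin{cor}\label{cor:lowerorder}
Let Assumptions~\ref{ass:op} and~\ref{ass:noise} hold with $\Lambda=-(A+B)$. Suppose that $A$ is self-adjoint and nonpositive, and that $B$ is $A$-bounded with relative bound zero. For $0<\varepsilon\le1/4$ there are $\tau_0,C>0$, depending only on $A$, $B$, $\theta$ and $\varepsilon$, such that~\eqref{eq:main} holds with $q_\bJ(0)<1$ in place of $q_\bJ(\theta)$ whenever $\Delta T_L\le\tau_0$.
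\end{cor}

\begin{proof}
Choose $\theta'\in(0,\theta)$ with $(1+\varepsilon/2)/\cos^2\theta'\le1+\varepsilon$. Outside $\Sigma_{\theta'}$, both $\eta(\eta+A)^{-1}$ and $A(\eta+A)^{-1}$ have norm at most $1/\sin\theta'$. Hence $\|B(\eta+A)^{-1}\|\le1/2$ there once $|\eta|\ge\eta_*$, for some $\eta_*>0$. By a Neumann series, the spectrum of $\Lambda$ lies in
\[
\mathcal D=\Sigma_{\theta'}\cup\{\eta\in\Sigma_\theta:|\eta|<\eta_*\},
\]
and $\|(\eta-\Lambda)^{-1}\|\le C/|\eta|$ on $\partial\mathcal D$. Let $\tau_0=\cos\theta/(2\eta_*)$. By~\eqref{eq:factor}, $\varrho_\bJ(z_1)\le q_\bJ(0)/\cos^2\theta'$ on $\overline{\mathcal D}\setminus\{0\}$.

Lemma~\ref{lem:transfer} remains valid, with another constant, when $\mathcal D$ replaces $\Sigma_\theta$. Indeed, only the two arcs $|\eta|=\eta_*$ of $\partial\mathcal D$ are new. On them the resolvent identity gives $\|(\eta-\Lambda)^{-1}Y\|_{\mathcal L_2}\le Cw(x)$ for all $x\in(0,\eta_*)$. Averaging over $x$ bounds their contribution by a multiple of the right side of~\eqref{eq:hilbert}. The proof of Theorem~\ref{thm:main}, with $\varepsilon/2$, now applies on $\mathcal D$.
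\end{proof}

\subsection{Three levels and self-adjoint generators}

For $L=2$, let $q_\sharp=\sup_{J_2\ge2}q_{(J_2)}(0)$.

\begin{lemma}\label{lem:three}
One has $0.41<q_\sharp\le5/12$. In particular, $q_{(J_2)}(\theta)\le5/(12\cos^2\theta)<1$ for all $J_2$ if $\theta\le49^\circ$.
\end{lemma}

\begin{proof}
Write $z=z_1$ and $J=J_2$. For $J=2$, $z=3/2$ and $\mu=100/41$, we find $\psi_1>0.8313$ and $\delta_2=0.09$, so $\psi_2>1.0005$. Hence $q_\sharp>0.41$. For the upper bound we distinguish three cases.

If $Jz\le10/7$, Lemma~\ref{lem:real} gives $\varrho_\bJ(z)\le5/12$.

Suppose next that $z\le1/5$. Let $\alpha(x)=x^{-1}\int_0^xs\ee^{-s}\dd s$. This function increases on $(0,1]$, satisfies $\alpha(1/5)<0.088$, and has supremum $0.2984\ldots<0.3$; see~\cite{GV}. Since $b_1^J\ge\ee^{-Jz}$,
\[
P_2\le(1+\alpha(z))(1+\alpha(Jz))<1.088\cdot1.3<17/12 ,
\]
and Lemma~\ref{lem:real} applies again.

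Finally, let $z\ge\max\{1/5,10/(7J)\}$. With $\mu=2.4$, we must show that
\[
\psi(z)^J+3.4\,\delta_2\le1,\qquad\psi(z)=\frac{3.4}{1+z}-2.4\,\ee^{-z}>0 .
\]
The derivative $\psi'$ has the sign of $(1+z)^2\ee^{-z}-17/12$. This expression increases up to $z=1$, then decreases, and is positive at $z=1.4$. So the only local maximum of $\psi$ in $(0,\infty)$ is at a point $z_*>1.4$, where $\psi(z_*)=3.4z_*/(1+z_*)^2<0.827$. Therefore $\psi(z)\le\max\{\psi(\zeta),0.827\}$ for $z\ge\zeta$. We take $\zeta=5/14$ for $J\le4$, $\zeta=2/7$ for $J=5$, $\zeta=5/21$ for $J=6$, and $\zeta=1/5$ for $J\ge7$.

The function $\delta_2=(1+Jz)^{-1}-(1+z)^{-J}$ is largest where $(1+z)^{(J+1)/2}=1+Jz$. This equation has one positive root, by convexity. With $w=Jz$ at that root, the maximum equals $(1-1/J)w/(1+w)^2$. We have $w=1+\sqrt5$ for $J=2$ and $w=3$ for $J=3$. In general $w>5/2$, because at $z=5/(2J)$,
\[
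(J+1)\log(1+z)\le\frac{(J+1)z}{\sqrt{1+z}}\le\frac52<2\log\frac72 .
\]
Thus $\delta_2\le\frac{10}{49}(1-1/J)$. These estimates give the following upper bounds.
\begin{center}
\begin{tabular}{ccccccccc}
\toprule
$J$&2&3&4&5&6&7&8&$\ge9$\\
\midrule
$\psi$&0.827&0.827&0.827&0.841&0.855&0.869&0.869&0.869\\
$\psi^J$&0.684&0.566&0.468&0.421&0.391&0.375&0.326&0.283\\
$3.4\,\delta_2$&0.307&0.425&0.521&0.556&0.579&0.595&0.608&0.694\\
\bottomrule
\end{tabular}
\end{center}
In every column the last two entries sum to less than one. The statement on sectors follows from~\eqref{eq:factor}.
\end{proof}

In the rest of this section, $\Lambda$ is self-adjoint with $\Lambda\ge\eta_0>0$, and Assumption~\ref{ass:noise} holds. Assumption~\ref{ass:op} then holds for every $\theta\in(0,\pi/2)$ with $M=1/\sin\theta$. By~\eqref{eq:ito} and the spectral theorem,
\begin{equation}\label{eq:spectral}
\|e_n^{(k)}\|_{L^2(\Omega;H)}^2=\int V_n^{(k)}(\eta)^2\dd\nu(\eta).
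\end{equation}

\begin{cor}\label{cor:three}
Let $L=2$ and let $\Lambda\ge\eta_0>0$ be self-adjoint. With an absolute constant $C$,
\begin{equation}\label{eq:half}
E_k\le C\,2^{-k}J_2^{(r-1)_+}\mathcal R_r\,\Delta T_1^r\qquad(k\in\N_0,\ 0\le r\le k+1).
\end{equation}
The base $1/2$ cannot be lowered. For fixed $r$, the factor $C2^{-k}$ can be replaced by $C_{r,q}q^k$ for every $q>q_\sharp$, and for no $q<q_\sharp$.
\end{cor}

\begin{proof}
We claim that, for $\eta>0$,
\[
V_n^{(k)}(\eta)\le C2^{-k}\eta^{-1/2}(1\wedge z_1)(1\wedge z_2)^k .
\]
If $z_2\ge1$, use~\eqref{eq:upper} with $\theta=\pi/4$, $\hat q=5/12$ and $\varepsilon=1/5$. If $z_2\le1$, use~\eqref{eq:upper} for $k=0$, then Minkowski's inequality and $\|\sK\|_\infty\le z_2/2$. Since $(1\wedge z_1)(1\wedge z_2)^k\le J_2^{(r-1)_+}z_1^r$, identity~\eqref{eq:spectral} gives~\eqref{eq:half}.

The proof of Theorem~\ref{thm:sharp}(ii) with $\phi=0$ shows that $1/2$ is optimal. For fixed $r$ and $q>q_\sharp$, apply Theorem~\ref{thm:main} and~\eqref{eq:factor} with $\theta$ and $\varepsilon$ small. For $q<q_\sharp$, apply Theorem~\ref{thm:sharp}(i) with a suitable $J_2$ and a real $\eta$.
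\end{proof}

The lower bound~\eqref{eq:lower} also identifies the exact regularity needed for a given order.

\begin{cor}\label{cor:converse}
Let $\Lambda\ge\eta_0>0$ be self-adjoint. Fix $\bJ$, $k\in\N_0$ and $0<r\le k+1$. Then $E_k=O(\Delta T_1^r)$ as $\Delta T_1\to0$ if and only if
\[
\mathcal N(x):=\int_{(0,x]}\eta^{2k+1}\dd\nu(\eta)=O\bigl(x^{2(k+1-r)}\bigr)\qquad(x\to\infty).
\]
In particular, let $\nu$ consist of masses $\gamma_p\asymp p^{-a_\gamma}$ at points $\eta_p\asymp p^{a_\eta}$, where $a_\eta>0$ and $\rho:=(a_\eta+a_\gamma-1)/(2a_\eta)>0$. Then, uniformly in $J_1$,
\[
E_k\asymp\begin{cases}\Delta T_1^{\min\{k+1,\rho\}},&\rho\ne k+1,\\[2pt]
\Delta T_1^{k+1}|\log\Delta T_1|^{1/2},&\rho=k+1.\end{cases}
\]
Here $\asymp$ denotes upper and lower bounds up to constant factors.
\end{cor}

\begin{proof}
Let $x=1/\Delta T_L$. Insert into~\eqref{eq:spectral} the bound~\eqref{eq:upper} with $\hat q=1\wedge z_L$, and the bound~\eqref{eq:lower} with $\ell=L$ and $t_n\ge(3k+4)/\eta_0$. With constants depending only on $k$ and $\bJ$,
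\[
c\,x^{-2k-2}\mathcal N(x)\le E_k^2\le Cx^{-2k-2}\mathcal N(x)+C\int_{(x,\infty)}\eta^{-1}\dd\nu .
\]
The last integral is at most $\sum_{i\ge0}(2^ix)^{-2k-2}\mathcal N(2^{i+1}x)$, which proves the equivalence. For power laws, this integral is $O(x^{-2\rho})$. Moreover, $\mathcal N(x)$ is of exact order $x^{2(k+1-\rho)}$, $\log x$ or $1$ according as $\rho<k+1$, $\rho=k+1$ or $\rho>k+1$.
\end{proof}

When $\rho\le k+1$, the results of~\cite{ZX} and \cite[Theorem~4.1]{BW} give upper bounds of every order strictly below $\rho$. Corollary~\ref{cor:converse} settles the endpoint and supplies the matching lower bounds.

\section{Semilinear equations with multiplicative noise}\label{sec:nonlinear}

Let $g:H\to H$ and $h:H\to\mathcal L_2$ be globally Lipschitz, and consider
\[
\mathrm du=(-\Lambda u+g(u))\dd t+(\Gamma+h(u))\dd W,\qquad u(0)=0 .
\]
We use the method of Section~\ref{sec:method} with~\eqref{eq:Phi} replaced by
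\[
\Phi_I(Y)=S_\ell\bigl(Y+\Delta T_\ell\,g(Y)+(\Gamma+h(Y))\Delta_IW\bigr).
\]
Each FAS correction is measurable at the right endpoint of its interval. By induction, all iterates and intermediate values are adapted and square integrable.

\begin{theorem}\label{thm:nonlinear}
Let Assumptions~\ref{ass:op} and~\ref{ass:noise} hold, let $g$ and $h$ be as above, and let $T>0$ and $0<\varepsilon\le1/4$. For all $k\in\N_0$,
\[
\max_{t_n\le T}\|e_n^{(k)}\|_{L^2(\Omega;H)}\le C\bigl((1+\varepsilon)q_\bJ(\theta)\bigr)^k\max_{t_n\le T}\|e_n^{(0)}\|_{L^2(\Omega;H)} .
\]
The constant depends only on $\theta$, $M$, $\varepsilon$, $L$, $T$ and the Lipschitz constants.
\end{theorem}

\begin{proof}
Put $q_1=(1+\varepsilon/2)q_\bJ(\theta)$ and $q_2=(1+\varepsilon)q_\bJ(\theta)$. Both lie between $1/4$ and $2/\cos^2\theta$. Norms of random variables are taken in $L^2(\Omega;H)$.

\emph{Step 1: the linear operator.}
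Let $k\ge1$ and $\eta\in\overline\Sigma_\theta$. Apply Cauchy's estimate on $|\mu|=1/q_1$ to the first identity in~\eqref{eq:generating}. Lemma~\ref{lem:decay} with $\varepsilon/2$, followed by~\eqref{eq:compare} with $\xi=c|\eta|$, gives
\[
|\sK(\eta)^k|\le Cq_1^k\,\sG_0(c|\eta|)\,|\sD(\eta)|\le Cq_1^k\,\sK(c|\eta|).
\]
By~\eqref{eq:dunford} with $r=0$ and Lemma~\ref{lem:real},
\begin{equation}\label{eq:rows}
\sup_n\sum_j\|\sK(\Lambda)^k(n,j)\|\le CMq_1^k\int_0^\infty\|\sK(\xi)\|_\infty\frac{\mathrm d\xi}\xi\le CMLq_1^k .
\end{equation}
The final bound also holds for $k=0$. From now on all matrices are evaluated at $\Lambda$.

\emph{Step 2: the nonlinear remainders.}
Let $I\subset[0,T]$ have level $\ell\ge1$ and left endpoint $t_j$, and let $Y,\widehat Y$ be square integrable and $\mathcal F_{t_j}$-measurable. Write $Y_i,\widehat Y_i$ for the intermediate values in $F_I(Y)$ and $F_I(\widehat Y)$, and $\Delta_pW$ for the successive increments. The FAS corrections cancel in the difference, so
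\[
Y_i-\widehat Y_i=S_{\ell-1}^i(Y-\widehat Y)+\sum_{p<i}S_{\ell-1}^{i-p}\Bigl[\Delta T_{\ell-1}\bigl(g(Y_p)-g(\widehat Y_p)\bigr)+\bigl(h(Y_p)-h(\widehat Y_p)\bigr)\Delta_pW\Bigr].
\]
The powers of $S_{\ell-1}$ are averages of the semigroup and hence uniformly bounded. It\^o's isometry and Gronwall's lemma give $\|Y_i-\widehat Y_i\|\le C\|Y-\widehat Y\|$. It follows that
\[
F_I(Y)-F_I(\widehat Y)=S_{\ell-1}^{J_\ell}(Y-\widehat Y)+d'+d'',
\]
where $d'$ and $d''$ are measurable at the right endpoint of $I$, and
\[
\|d'\|\le C|I|\,\|Y-\widehat Y\|,\qquad\|d''\|\le C|I|^{1/2}\|Y-\widehat Y\|,\qquad\E(d''\mid\mathcal F_{t_j})=0 .
\]
The same holds for $\Phi_I$, with linear part $S_\ell$. By~\eqref{eq:split} and $\sG_0=(1+\sK)\sA^{-1}$,
\begin{equation}\label{eq:perturbed}
e^{(k)}=-\sK e^{(k-1)}+(1+\sK)\sA^{-1}d^{(k)}\qquad(k\ge1).
\end{equation}
Here $d_n^{(k)}$ is a sum of such remainders, one for each grid interval $I=[t_j,t_n]$, with $\|e_j^{(k)}\|+\|e_j^{(k-1)}\|$ in place of $\|Y-\widehat Y\|$.

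\emph{Step 3: Gronwall's lemma.}
Fix $k_0$, and let $u_n=\max\{q_2^{-k}\|e_i^{(k)}\|:i\le n,\ k\le k_0\}$. The entries $\sA^{-1}(i,j)=\ee^{-(t_i-t_j)\Lambda}$ are uniformly bounded. On each level, sum the terms $d'$ by the Cauchy--Schwarz inequality and the terms $d''$ by orthogonality. Since $u_j$ is nondecreasing, this gives
\[
\max_{i\le n}\|(\sA^{-1}d^{(k)})_i\|\le Cq_2^k\Bigl(\Delta T_1\sum_{j<n}u_j^2\Bigr)^{1/2}\qquad(t_n\le T,\ 1\le k\le k_0).
\]
Iterate~\eqref{eq:perturbed}, and use~\eqref{eq:rows} and the convergence of $\sum_i(q_1/q_2)^i$. We obtain
\[
u_n^2\le C\max_{t_i\le T}\|e_i^{(0)}\|^2+C\Delta T_1\sum_{j<n}u_j^2 .
\]
The discrete Gronwall lemma bounds $u_n$ independently of $k_0$, which proves the theorem.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The recursion~\eqref{eq:psi} determines the convergence factor of the F-MGRIT V-cycle with Euler propagators on any nested uniform grids. For additive noise it yields a time-uniform mean-square estimate for every exponentially stable analytic semigroup on a Hilbert space. The geometric factor is optimal up to the arbitrarily small loss $1+\varepsilon$, and the power of the coarsening factors is optimal. For three levels and self-adjoint drift, the best constant in~\eqref{eq:ZX} is $1/2$.

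Some questions remain. We have only enclosed $q_\sharp$ in $(0.41,5/12]$, and we have not computed the angle at which $q_\bJ(\theta)$ reaches one. Theorem~\ref{thm:nonlinear} gives geometric decay relative to the initial error when $q_\bJ(\theta)<1$. It does not give higher temporal orders, and it does not cover multiplicative space-time white noise.

\end{document}
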